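# Implementing Parity in Markets: Why the Taxes Should Be Per Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A market designer can make each buyer in a Fisher market purchase equal amounts from two groups of items by taxing one group and subsidizing the other. Existing work charges these taxes per unit, and finds them by convex programming or by a simple online rule. We ask what happens when the tax depends on the price, as a percentage tax does. For every smooth tax form, rates that implement parity exist. For every form except the per-unit one, approximating them is PPAD-hard. For percentage taxes this holds even if each buyer's two quantities need only agree within an arbitrary given factor. We also prove an unconditional online separation. With $n$ buyers, learning percentage taxes from observed equilibria can take $2^{\Omega(n^{1/3})}$ rounds, in markets where per-unit taxes are learned in polynomially many.

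## 1 Introduction

A tax can be stated in cents per unit or as a percentage of the price. In a competitive market for one good the choice is immaterial, since each kind can replicate the other (Suits and Musgrave, 1953). We ask whether it remains immaterial when taxes are used to enforce fairness.

Our starting point is Peysakhovich, Kroer and Usunier (2022), henceforth PKU. They implement linear constraints on Fisher market allocations using one tax rate per constraint, and give an algorithm, OPIC, that learns the rates by watching the market. Their leading example is per-buyer parity: each job or housing advertiser must reach two groups of users equally. The advertiser pays a fixed amount more for each impression in one group, and the same amount less in the other.

Percentages are the obvious alternative. They need no knowledge of the price scale, and they never make an impression free. They also reorder bids in the same way as a bid multiplier, which is the instrument Meta uses to reduce demographic skew in ad delivery (Timmaraju et al., 2023; Imana et al., 2025).

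We study a family of tax forms that includes both kinds. Every form can implement parity. Our main result is a dichotomy for finding the rates: this takes polynomial time for per-unit taxes and is PPAD-hard for **every** other form, however close to per-unit it is.

For percentage taxes we prove two stronger results. First, hardness survives any relaxation of parity by a finite factor. It is hard even to give each group one percent of every constrained advertiser's impressions. Second, nothing like OPIC can find the rates quickly. A designer with unlimited computing power, who sees every price and allocation, may still need exponentially many rounds.

For practitioners, the lesson is that guarantees proved for additive interventions should not be assumed to hold for multiplicative ones.

## 2 Related Work

Linear constraints are priced additively by PKU, by Echenique, Miralles and Zhang (2021), and by Jalota et al. (2023). The last of these observes that constraints can produce Giffen behavior, and our constructions exploit a related income effect. None of these papers varies the form of the tax.

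Another literature computes equilibria when taxes are given. Codenotti, Rademacher and Varadarajan (2006) study percentage taxes, which can destroy uniqueness and efficiency. Chakraborty, Devanur and Karande (2010) give an efficient approximation algorithm for linear Fisher markets with per-unit charges, and note that it extends to percentage taxes. The two forms thus look alike when rates are fixed. We separate them when rates must be chosen. We know of no earlier lower bound for this problem.

PPAD-hardness is known for other market models, including second-price pacing (Chen, Kroer and Kumar, 2021; Chen and Li, 2025). In our setting the market and the constraint are both tractable, and only the instrument changes. We reduce from Pure-Circuit (Deligkas et al., 2022) and its oracle version (Bernasconi et al., 2026). Purifying a signal with two thresholds, and simulating each observation with few oracle queries, are ideas from that literature.

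## 3 Fisher Markets and Tax Forms

There are $n$ buyers with budgets $B_i>0$ and values $v_{ij}\ge 0$. Item $j$ has supply $s_j$ and reserve price $r_j>0$. Reserves amount to one extra untaxed buyer with values $r_j$ and a large budget, so these are markets in the sense of PKU.

Item $j$ has a base price $p_j$, and buyer $i$ pays $q_{ij}$ for it after tax. She maximizes $v_i\cdot x_i$ plus leftover money. By linear programming duality, $(x,p)$ is an **equilibrium** exactly when there are multipliers $\beta_i\in(0,1]$ such that

- **(E1)** $\beta_iv_{ij}\le q_{ij}$, with equality if $x_{ij}>0$;
- **(E2)** $\beta_i\,v_i\cdot x_i\le B_i$, with equality if $\beta_i<1$;
- **(E3)** $p_j\ge r_j$ and $\sum_ix_{ij}\le s_j$, and the item sells out if $p_j>r_j$.

The left side of (E2) is the buyer's spending.

Items are divided into groups $A$ and $B$, and some buyers are **constrained**. Write $x_i(A)=\sum_{j\in A}x_{ij}$. An allocation has **$K$-parity** if every constrained buyer satisfies
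$$x_i(A)\le Kx_i(B)\quad\text{and}\quad x_i(B)\le Kx_i(A).$$
Parity means $K=1$. As in PKU, taxes **implement** a constraint if some equilibrium under them satisfies it.

A **tax form** is a $C^1$ bijection $\varphi$, with $\varphi'>0$, from $\mathbb R$ onto an open interval $I\supseteq(0,\infty)$. Let $\psi=\varphi^{-1}$. A rate $\tau$ turns the price $p$ into $\varphi(\psi(p)+\tau)$, so levying two rates in turn is the same as levying their sum. For example, $\varphi(z)=z$ gives $p+\tau$, and $\varphi(z)=e^z$ gives $e^\tau p$. The form $e^z-c$ mixes the two.

We call a form **per-unit** if $\psi$ is affine on $(0,\infty)$. Equilibrium prices are nonnegative, so after rescaling rates such a form behaves as $\varphi(z)=z$.

Each constrained buyer has one rate $\tau_i$, and other buyers have $\tau_i=0$. With $\sigma_j=1$ on $A$ and $\sigma_j=-1$ on $B$,
$$q_{ij}=\varphi\big(\psi(p_j)+\sigma_j\tau_i\big).$$
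Having one rate per constraint matters. With a separate rate for every buyer and item, any form could imitate any other at positive prices.

## 4 Changing Market Outcomes

Existence does not distinguish the forms. All proofs are in the Appendix.

**Proposition 1.** *For every tax form and every market, some rates implement parity.*

Envy does distinguish them. The "if" direction below is due to PKU.

**Proposition 2.** *Constrained buyers with equal budgets never envy each other in equilibria with parity if and only if the form is per-unit.*

We now turn to computation. The next benchmark combines PKU's convex duality with standard tools. Suppose the data are integers. Let $U\ge2$ be a known bound on $n$, all budgets, values and reserves, and the total supply.

**Proposition 3.** *With per-unit taxes, a vector within $\varepsilon$ in each coordinate of rates that implement parity can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. It can also be found by observing the equilibrium gaps $x_i(A)-x_i(B)$ at $\mathrm{poly}(n,\log U,\log(1/\varepsilon))$ adaptively chosen rate vectors.*

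Our main result is the converse.

**Theorem 1.** *Fix a tax form that is not per-unit. There is a constant $\varepsilon>0$ such that it is PPAD-hard to find a vector within $\varepsilon$ in each coordinate of rates that implement $(1+\varepsilon)$-parity. This holds even if each buyer values at most three items and all market data come from a fixed finite set.*

For intuition, consider a buyer who must pair each unit of a $B$ item $b$ with either an expensive $A$ item $a$ or a cheap $A$ item $g$. If $a$ becomes dearer, she switches to $g$ and can then afford more of $b$. Near the reserve prices, each unit of $a$ that she gives up raises her demand for $b$ by
$$J=\frac{r_a-r_g}{r_g+r_b}.$$
Let $h(p)=p\psi'(p)$ and $h_j=h(r_j)$. To first order, she stays indifferent between $a$ and $g$ when $\Delta\psi(p_a)=\rho\,\Delta\psi(p_b)$, where
$$\rho=\frac{h_a-h_g}{h_g+h_b}.$$
She therefore passes a disturbance from $a$ to $b$, scaling quantities by $J$ and prices by $1/\rho$.

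With per-unit taxes $\rho=J$, so any gain in quantity is lost in price. With any other form we can choose the reserves, and the direction of transmission, so that both are magnified. The buyer becomes an amplifier, and amplifiers can be wired into circuits.

## 5 Percentage Taxes

The constant in Theorem 1 may be small, so one might hope that a coarse version of parity is easy. For percentages it is not, even if the designer has more freedom.

A **percentage scheme** gives each constrained buyer two factors $t_i^A,t_i^B>0$ with
$$\min(t_i^A,t_i^B)\le1\le\max(t_i^A,t_i^B).$$
She pays $t_i^Gp_j$ for items in group $G$. This includes the form $\varphi(z)=e^z$, taxing one group only, subsidizing one group only, and balancing each buyer's taxes against her subsidies. Some restriction is needed, since heavy taxes on both groups achieve parity by driving the buyer out.

The buyer's **tilt** is $\omega_i=t_i^A/t_i^B$. To **locate $K$-parity** is to output, each within a factor of two, the tilts of some scheme that implements $K$-parity.

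**Theorem 2.** *For every integer $K\ge1$, locating $K$-parity is PPAD-hard. The reduction runs in time polynomial in the circuit size and $\log K$.*

Under percentages, a buyer ranks the items in a group by value per dollar. That ranking ignores how many impressions a dollar buys, which is exactly what parity counts. A small price change can therefore alter her quantities by any factor we like, enough to overwhelm $K$.

## 6 Online Computation of Percentage Taxes

In the online setting of PKU, the market is fixed but unknown. In each round the designer posts taxes and observes the prices and allocation of a resulting equilibrium. The designer must succeed whichever equilibria arise.

**Theorem 3.** *For every integer $K\ge1$, every deterministic designer who posts percentage schemes needs $2^{\Omega(n^{1/3})}$ rounds in the worst case to locate $K$-parity. This holds in markets with $\log U=O(n+\log K)$ in which only the values of unconstrained buyers are unknown.*

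No complexity assumption is involved. Like ad markets, these markets have far more items than buyers, here exponentially many. By Proposition 3, per-unit rates for *exact* parity can be learned in the same markets in $\mathrm{poly}(n,\log K,\log(1/\varepsilon))$ rounds, from the gaps alone.

Table 1 collects the results.

| Instrument | Can implement parity | Finding the rates | Rounds needed online |
|---|---|---|---|
| Per-unit | Yes | Polynomial time | Polynomial |
| Any other form | Yes | PPAD-hard at constant accuracy | Open in general |
| Percentage | Yes | PPAD-hard for every factor $K$ | $2^{\Omega(n^{1/3})}$ for every $K$ |

*Table 1: Tax forms compared.*

## 7 Conclusion and Future Directions

Every tax form can deliver per-buyer parity, but unless PPAD problems are solvable in polynomial time, only per-unit rates can always be found efficiently.

Our lower bounds are worst-case, and they concern rates that achieve parity in a single equilibrium. They do not exclude achieving parity on average with rates that keep moving. It would be useful to know what such policies cost in welfare, and which value distributions make percentage taxes safe. We also leave open whether Theorem 3 extends to every form that is not per-unit.

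## Appendix: Proof of Results

### A.1 Existence and Envy

**Proof of Proposition 1.** Put $\beta_i(x)=B_i/\max(B_i,v_i\cdot x_i)$, which is continuous and satisfies (E2). Let $X$ be a nonempty polytope of allocations, and let the weights $w_{ij}$ be continuous functions of $\beta_i$. By Kakutani's theorem, some $x\in X$ maximizes $\sum_{ij}w_{ij}(\beta_i(x))\,y_{ij}$ over $y\in X$.

Take $X$ to be the supply-feasible allocations with parity, and $w_{ij}=\psi(\beta_iv_{ij})-\psi(r_j)$. If $0\notin I$, fix $x_{ij}=0$ whenever $v_{ij}=0$; (E1) is automatic for these pairs. Duality gives multipliers $z_j\ge0$ for supply and $\tau_i$ for parity such that $w_{ij}\le z_j+\sigma_j\tau_i$, with complementary slackness. These conditions are (E1) and (E3) for $p_j=\varphi(\psi(r_j)+z_j)$. ∎

**Lemma 1.** *Every percentage scheme has an equilibrium.*

*Proof.* Let $t_{ij}$ be buyer $i$'s factor on item $j$. Repeat the argument with all supply-feasible allocations, $w_{ij}=\beta_iv_{ij}/t_{ij}-r_j$, and $p_j=r_j+z_j$. ∎

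**Proof of Proposition 2.** Per-unit taxes cancel on any bundle with parity. Each constrained buyer can therefore buy another's bundle at the same cost, and does not envy her.

For any other form, choose $p,p'>0$ with $\psi'(p)\ne\psi'(p')$. Take one $A$ item and one $B$ item with these reserves and large supplies. Put $q=\varphi(\psi(p)+\tau)$ and $q'=\varphi(\psi(p')-\tau)$. The derivative of $q+q'$ at $\tau=0$ is $1/\psi'(p)-1/\psi'(p')\ne0$. So some small $\tau$ gives $q,q'>0$ and $q+q'<p+p'$.

Give two buyers budget 1. The first has rate $0$ and values $(2p,2p')$. The second has rate $\tau$ and values $(2q,2q')$. At the reserve prices, with $\beta_i=1/2$, it is an equilibrium for them to buy $1/(p+p')$ and $1/(q+q')$ of each item respectively. The first envies the second. ∎

### A.2 Per-Unit Taxes

**Proof of Proposition 3.** For $\beta\in(0,1]^n$, define the convex function
$$F(\beta,\tau)=\sum_js_j\max\Big\{r_j,\max_i(\beta_iv_{ij}-\sigma_j\tau_i)\Big\}-\sum_iB_i\log\beta_i .$$
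For every supply-feasible $x$ it is at least
$$F_x(\beta,\tau)=\sum_js_jr_j+\sum_{ij}x_{ij}(\beta_iv_{ij}-\sigma_j\tau_i-r_j)-\sum_iB_i\log\beta_i .$$
Equality holds exactly when (E1) and (E3) hold with $p_j$ equal to the displayed maximum. Condition (E2) says that $\beta$ minimizes $F_x(\cdot,\tau)$. Hence an equilibrium at $\tau$ reveals the subgradient $(x_i(B)-x_i(A))_i$ of $G(\tau)=\min_\beta F(\beta,\tau)$.

Let $(x^*,\beta^*,\tau^*)$ come from Proposition 1, and put $F^*=F(\beta^*,\tau^*)$. A buyer with $|\tau_i^*|>U$ is priced out of one group and so buys nothing. Clipping her rate to $[-U,U]$ preserves (E1), so we may assume $|\tau^*_i|\le U$.

The function $F_{x^*}$ is independent of $\tau$ and 1-strongly convex in $\beta$. Therefore
$$F(\beta,\tau)\ge F^*+\tfrac12\|\beta-\beta^*\|^2,$$
and every point of $Z=\{\tau:F(\beta^*,\tau)\le F^*\}$ implements parity.

Suppose $G(\tau)\le F^*+\xi$ with $\xi\le1$. Equilibrium multipliers are at least $U^{-2}$, and $F$ is $U^{O(1)}$-Lipschitz in that range. So $F(\beta^*,\tau)\le F^*+U^{O(1)}\sqrt\xi$. The set $Z$ is defined by linear inequalities whose coefficients are integers of magnitude at most $U$. By Hoffman's (1952) bound and Cramer's rule, the distance to $Z$ is at most $U^{O(n)}$ times the largest violation. Thus $\xi=\varepsilon^2U^{-O(n)}$ suffices.

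With known data, apply the ellipsoid method to $F$. Online, apply the ellipsoid method with accuracy certificates to $G$ (Nemirovski, Onn and Rothblum, 2010). For a convex function on $[-U,U]^d$ with subgradients bounded by $U$, it finds a $\xi$-minimizer from $\mathrm{poly}(d,\log(U/\xi))$ subgradients, without function values. ∎

### A.3 Circuits

A Pure-Circuit instance has nodes $V$, each the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$, where $0$ and $1$ are called pure, subject to these rules.

- **NAND** outputs 1 if some input is 0, and outputs 0 if all inputs are 1. **NOT** is the case of one input.
- **NOR** outputs 0 if some input is 1, and outputs 1 if both inputs are 0.
- **PURIFY** has one input and two outputs. At least one output is pure, and a pure input is copied to both.

We use two results.

1. Solving instances with NOR and PURIFY gates is PPAD-hard. The same holds with NOT, NAND and PURIFY gates when every node is the input of exactly one gate (Deligkas et al., 2022, Theorem 2.1 and Corollary 2.3).
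2. An **oracle gate** has $N\le|V|$ distinct inputs, and must output $L(y)$ whenever they are labeled $y\in\{0,1\}^N$. Solving instances with NOR, PURIFY and oracle gates requires $2^{\Omega(|V|^{1/3})}$ queries to $L:\{0,1\}^N\to\{0,1\}$ (Bernasconi et al., 2026, Theorem 3.1).

### A.4 General Tax Forms

This section proves Theorem 1. Recall $h$, $J$ and $\rho$ from Section 4. Since $h>0$, we always have $\rho>-1$.

**Lemma 2.** *If the form is not per-unit, there are rationals $r_a>r_g>0$ and $r_b>0$ with either $|\rho|<1<J$ (the forward case) or $J<1<\rho$ (the reverse case).*

*Proof.* Taking $(r_a,r_g,r_b)=(2x+y,x,y)$ gives $J=1$. If some such choice has $\rho\neq1$, a small perturbation proves the claim. Otherwise $h(2x+y)=2h(x)+h(y)$ for all $x,y>0$. Expanding $h(2x+2y+1)$ in two ways gives $h(x+y)=h(x)+h(y)$. As $h$ is continuous, it is linear, so $\psi'$ is constant on $(0,\infty)$. ∎

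Put $(\lambda,\Lambda)=(\rho,J)$ in the forward case and $(1/\rho,1/J)$ in the reverse case. Then $|\lambda|<1<\Lambda$. Let $\theta^*=(1-|\lambda|)/2$. Fix rationals $\kappa>1$ and $\delta>0$, and an even integer $T$, with
$$\kappa^3\le\Lambda,\qquad \kappa^{-T}<\tfrac14,\qquad|\lambda|^T<\theta^*/4,\qquad\delta<(\theta^*)^2/4 .$$
In particular $8\delta<\theta^*$. A small rational $\eta>0$ is chosen last, and $\varepsilon=\eta^2$. All asymptotics refer to $\eta\to0$. They are uniform over circuits, because the construction uses finitely many kinds of buyers and items.

**Buyers.** Items have type $a$, $g$ or $b$, with the corresponding reserve. Types $a$ and $g$ belong to $A$, and type $b$ belongs to $B$. A buyer has *premium* $e$ on item $j$ if her value is a rational with $\psi(v_{ij})=\psi(r_j)+\eta e+o(\eta)$. Unspecified values are zero. All buyers are constrained, and there are two kinds.

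- An **inverter** of size $D$ and shift $\theta\in\{0,\theta^*\}$ has an input and an output, one of type $a$ and one of type $b$. Her premium is $0$ on the input and $2-\theta$ on the output. Her budget is $D(r_a+r_b)$. Her *load* and *drive* both equal $D$.
- A **relay** of size $d$ values one item of each type and has budget $d(r_a+r_b)$. Her $g$ item is private and has supply $2(1+J)d$. Her premia are $e_b=0$, $e_g$, and $e_a=(1+\rho)e_g+1-\rho$. The remaining parameters are as follows.

| Case | $e_g$ | Input | Output | Load | Drive |
|---|---|---|---|---|---|
| Forward | 2 | $a$ | $b$ | $d$ | $Jd$ |
| Reverse | 4 | $b$ | $a$ | $Jd$ | $d$ |

A relay's drive is thus $\Lambda$ times her load. Her $b$ item has *baseline* $d$, and all other items have baseline 0. A buyer *reads* her input and *writes* her output.

**The market.** A *stage* consists of one or two inverters of equal size and shift that write a common new item, together with a relay that reads this middle item. The inputs and output of a stage have the same type, so stages can be chained.

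Take a circuit with NOT, NAND and PURIFY gates in which each node is the input of one gate, and create an item for each node. A NOT or NAND gate becomes a chain of $T+1$ stages, with one inverter per input in the first stage. A PURIFY gate becomes two chains of $T$ stages. One of these has shift $\theta^*$ in its first stage, and all other shifts are 0. Each node is also read by a *probe*, an inverter of size $1/4$ and shift 0 with a private output.

Number the stages of a chain $k=0,1,\dots$ from its end. In stage $k$, give the relay drive $\kappa^{-k}$ and the inverters size $\kappa^{-k-2}$. The relay's load is then at most $\kappa^{-k-3}$. A node is written with drive 1 and read with total load below $3/4$. So for every $a$ or $b$ item we can choose a supply satisfying
$$\text{total load of readers}\;<\;s_j-\text{baseline}\;<\;\text{drive of each writer}.\tag{1}$$

**Linearization.** Fix an equilibrium with $(1+\varepsilon)$-parity, and put $z_j=(\psi(p_j)-\psi(r_j))/\eta\ge0$.

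A buyer who buys anything buys in both groups, at prices no greater than her values. This forces $|\tau_i|=O(\eta)$, so all her prices are at least $r_j-O(\eta)>0$. She therefore buys only items that she values, pays $r_j+O(\eta)$ per unit, and has $\beta_i=1-O(\eta)$. A buyer who buys nothing has $\beta_i=1$.

In both cases $\mu=-(\log\beta_i)/\eta$ is nonnegative and bounded. For an item with premium $e_j$, (E1) becomes
$$e_j-h_j\mu\le z_j+\sigma_j\tau_i/\eta,\qquad\text{with equality if she buys }j.\tag{2}$$
In (2)–(5), and in the arguments that establish (6)–(8), we suppress additive $o(1)$ errors. The strict inequalities in (1) absorb them.

An inverter buys equal amounts of her two items. The amount is at most $D$, and equals $D$ if $\mu>0$. A relay's purchases satisfy
$$x_b=x_a+x_g,\qquad x_a+\frac{x_g}{1+J}\le d,\quad\text{with equality if }\mu>0.\tag{3}$$
So her $g$ item does not sell out, and $z_g=0$.

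Put $\gamma=e_g-(h_g+h_b)\mu$. Adding (2) for $g$ and $b$ gives $\gamma\le z_b$, with equality if $x_g>0$. Adding (2) for $a$ and $b$ gives $1-\rho+(1+\rho)\gamma\le z_a+z_b$, with equality if $x_a>0$. Since $1+\rho>0$,
$$x_a>0\ \Rightarrow\ z_a-1\le\rho(z_b-1),\tag{4}$$
$$x_g>0\ \Rightarrow\ z_a-1\ge\rho(z_b-1)\ \text{ and }\ z_b\le e_g.\tag{5}$$
Also, $z_b<e_g-\delta$ forces $\mu>0$.

Define the *signal* $y_j=\min(z_j,2)-1\in[-1,1]$.

**Lemma 3.** *For small enough $\eta$, a stage with shift $\theta$ and smallest input signal $y_{\rm in}$ satisfies*
$$|y_{\rm mid}-\max(-1,-y_{\rm in}-\theta)|\le\delta,\tag{6}$$
$$y_{\rm out}<1-\delta\ \Rightarrow\ y_{\rm mid}\le\lambda y_{\rm out}+\delta,\tag{7}$$
$$y_{\rm out}>-1\ \Rightarrow\ y_{\rm mid}\ge\lambda y_{\rm out}-\delta.\tag{8}$$

*Proof.* By (1) and (3), the relay alone cannot exhaust the middle item. So if $z_{\rm mid}>0$, some inverter buys it, and adding her two conditions (2) gives $z_{\rm mid}\le2$. In the reverse case this forces the relay to have $\mu>0$, and by (3) she buys at least the baseline of the middle item. In the forward case that baseline is zero.

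An inverter with $\mu>0$ would buy her full drive on top of the baseline, contradicting (1). So each inverter has $\mu=0$. By (2), her input and output satisfy $z_{\rm input}+z_{\rm mid}\ge2-\theta$, with equality if she buys. Hence $z_{\rm mid}=\max(0,2-\theta-z_{\rm in})$, which gives (6).

*Forward case.* If $y_{\rm out}<1-\delta$, the relay has $\mu>0$. Then $x_a=0$ would give $x_b=d+Jd>s_b$. So $x_a>0$, and (4) gives (7). If $y_{\rm out}>-1$, item $b$ sells out, so $x_b>d$ by (1). By (3) this requires $x_g>0$, and (5) gives (8).

*Reverse case.* Here $\mu>0$, so $x_g=0$ would give $x_a=d>s_a$. Hence (5) applies, and dividing by $\rho$ gives (7). If $y_{\rm out}>-1$, item $a$ sells out, so $x_a>0$ by (1). Then (4) gives $y_{\rm mid}\ge\lambda(z_a-1)\ge\lambda y_{\rm out}$, since $\lambda>0$. ∎

**Proof of Theorem 1.** The argument for (6) also applies to the probe $i$ of a node $u$, with output $j$. Together with (2), it gives
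$$z_j=1-y_u+o(1),\qquad z_j=\max(0,2-\sigma_j\tau_i/\eta)+o(1).$$
Knowing $\tau_i$ within $\eta^2$, we can therefore compute $\hat y_u$ with $|\hat y_u-y_u|\le2\delta$. Label $u$ by 1 if $\hat y_u\ge1-3\delta$, by 0 if $\hat y_u\le-1+3\delta$, and by $\bot$ otherwise.

Call a signal *saturated* if it equals $-1$ or is at least $1-\delta$. Saturated nodes get labels 0 and 1 respectively. Conversely, label 0 implies $y_u\le-1+5\delta$, and label 1 implies $y_u\ge1-5\delta$.

If a stage has $y_{\rm in}\ge1-5\delta$, then $y_{\rm mid}\le-1+6\delta<-|\lambda|-\delta$, so $y_{\rm out}=-1$ by (8). If $y_{\rm in}\le-1+5\delta$, then $y_{\rm mid}\ge1-\theta^*-6\delta>|\lambda|+\delta$, so $y_{\rm out}\ge1-\delta$ by (7). As $T$ is even, the NOT and NAND gates are satisfied, and PURIFY copies pure inputs.

Finally, suppose a PURIFY chain with input $u$ and first shift $\theta$ ends in an unsaturated signal. In a stage with unsaturated output, (7) and (8) give $|y_{\rm mid}|\le|\lambda||y_{\rm out}|+\delta<1-\delta$. If that stage has shift $\theta'$, then (6) gives
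$$|y_{\rm in}+\theta'|\le|\lambda||y_{\rm out}|+2\delta.$$
When $\theta'=0$, the input is again unsaturated. Working back through the chain,
$$|y_u+\theta|\le|\lambda|^T+\frac{2\delta}{1-|\lambda|}<\frac{\theta^*}2 .$$
This cannot hold for both $\theta=0$ and $\theta=\theta^*$. So one output is pure, and the labels solve the circuit.

The market has linear size, and its data are finitely many rationals that depend only on $\varphi$. ∎

### A.5 Percentage Schemes

**Notation.** Let $H=2000$. Each item has a *size* $c_j$. A buyer who *wants* it has value $Hc_j$. Other buyers have value 0 and never buy it. Its reserve is $c_j$, except that a *fallback with threshold $\theta$* has reserve $\theta c_j$. Each fallback is wanted by one buyer only.

Write $P_j=p_j/c_j\ge1$. For a buyer with multiplier $\beta$, put $\alpha=H\beta$, and call $\alpha^G=\alpha/t^G$ her *bid* on group $G$. Then $\alpha^B=\omega\alpha^A$, and $\alpha$ lies between the two bids. We use three consequences of (E1) and (E2).

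- Her bid on a wanted item is at most $P_j$, with equality if she buys it.
- She spends $\alpha\sum_jc_jx_{ij}$. This is her whole budget if both bids are below $H$.
- If she buys in both groups, then $\alpha\ge1$.

**Units.** The market consists of $\nu$ units. Each contains two constrained buyers, a *sensor* and a *driver*. Let $m$ bound the number of outputs of a driver, and put
$$S=K(\nu+1)+1,\quad M_1=3HKmS,\quad c_1=3M_1,\quad M_2=2H(c_1+K),\quad c_2=3KM_2 .$$
The two buyers both want a *link* item in $A$, of size $c_1$ and supply 1, which nobody else wants.

- The **driver** has budget $M_1$. She also wants a fallback in $A$ of size 1, threshold 2 and supply $M_1$. Finally she wants her *outputs*, which are $B$ items of size 1 and supply $S$. One output is the unit's *node item*, which only she and sensors want.
- The **sensor** has budget $M_2$. She also wants a fallback in $B$ of size $c_2$, threshold $\theta\in\{9,10\}$ and supply $K+1$. Finally she wants one or two *inputs*, which are $B$ items of size at most 1 and supply $S$.

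**Lemma 4.** *In every equilibrium of every scheme, each driver has $\min(\omega,H)\le\alpha^B\le\max(1,2\omega)$.*

*Proof.* If $\alpha^A\ge1$, then $\alpha^B\ge\omega$. If $\alpha^A<1$, she buys only outputs and spends at most $HmS<M_1$, so $\alpha^B\ge H$.

If $\alpha^A\le2$, then $\alpha^B\le2\omega$. If $\alpha^A>2$, her fallback is priced above its reserve, so she buys all $M_1$ units. Then $\alpha\le1$, and hence $\alpha^B\le1$. ∎

Under $K$-parity, a sensor holds at most one unit in $A$, and so at most $K$ units in $B$. Sensors alone thus cannot exhaust an item of supply $S$. In particular, a node item has $P=\max(1,\alpha^B)$, where $\alpha^B$ is its driver's bid.

**Lemma 5.** *Consider a unit in an equilibrium with $K$-parity. If some input has $P<\theta$, the driver has $\omega\ge H/2$. If all inputs have $P>\theta$, she has $\omega\le1$.*

*Proof.* By $K$-parity, neither fallback sells out. So the sensor has $\alpha^B\le\theta$, and the driver has $\alpha^A\le2$.

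In the first case the sensor has $\alpha^B<\theta$ and buys no fallback. She spends at most $H(c_1+K)<M_2$, so she bids at least $H$ on the link. The driver therefore buys none of the link, and spends at most $H(K+1)mS<M_1$. So the driver has $\alpha^B\ge H$, and Lemma 4 gives $\omega\ge H/2$.

In the second case the sensor buys no input. She can afford at most $M_2/c_2=1/(3K)$ of her fallback, and so buys at most $1/3$ of the link. The driver can afford at most $M_1/c_1=1/3$ of the link. Hence the link has $P=1$, and the driver buys no fallback. She then holds at most $K$ units in $B$, so her node item does not sell out. Thus $\alpha^B\le1$, and Lemma 4 gives $\omega\le1$. ∎

**Proof of Theorem 2.** Take $m=1$, and let all inputs be node items. Given an estimate $\hat\omega$ of a driver's tilt, label her unit 0 if $\hat\omega\le2$, 1 if $\hat\omega\ge500$, and $\bot$ otherwise. The two cases of Lemma 5 yield labels 1 and 0 respectively. By Lemma 4,
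$$\text{label }0\ \Rightarrow\ \alpha^B\le8,\qquad\text{label }1\ \Rightarrow\ \alpha^B\ge250.\tag{9}$$
So each unit is a NAND or NOT gate.

If two NOT units share an input and have thresholds 9 and 10, Lemma 5 applies to at least one of them. Following each with another NOT gives PURIFY. Also $\mathrm{NOR}(u,v)=\mathrm{NOT}(\mathrm{NAND}(\mathrm{NOT}\,u,\mathrm{NOT}\,v))$. Thus $O(|V|)$ units simulate any circuit, using numbers polynomial in $K$ and $|V|$. ∎

### A.6 The Online Lower Bound

**Proof of Theorem 3.** Take a circuit with oracle gates, and build its other gates as above. Add a NOT unit $\bar u$ for each node $u$. For each oracle gate, with inputs $u_1,\dots,u_N$ and output $w$, add the following $B$ items of supply $S$.

- For each $y\in\{0,1\}^N$, an item $j_y$ of size 1. For each $k$, it is an output of the driver of $u_k$ if $y_k=0$, and of the driver of $\bar u_k$ if $y_k=1$.
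- For each $k$, an item $d_k$ of size 1, which is an output of both these drivers.
- An item $f$ of size $1/20$. It is the only input of the unit for $w$, whose sensor has threshold 9.

Add also an unconstrained *hidden buyer* with budget $S$. She wants $f$, each $j_y$ with $L(y)=1$, and a fallback in $B$ of size 1, threshold 10 and supply $S$. She values each $d_k$ at $21H$. So she bids $21\alpha$ on each $d_k$, and $\alpha$ on her other items.

There are $n=\Theta(|V|)$ buyers, and we can take $m=1+|V|(2^N+N)$. After multiplying all money amounts by 20, the data are integers with $\log U=O(n+\log K)$. Only the hidden buyers' values depend on $L$.

*The hidden buyer's bid.* In any equilibrium, her bid on an item of size 1 cannot strictly exceed both its reserve and all other bids. Otherwise she would buy all $S$ units at a price above 1. Applied to her fallback, this gives $\alpha\le10$. She therefore spends her whole budget. At most $S/2$ of it goes to $f$, so she buys some other item.

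*The gate is correct.* Consider an equilibrium with $K$-parity in which the inputs are labeled $y\in\{0,1\}^N$. The units $\bar u_k$ carry the opposite labels. Sensors cannot exhaust $f$, so $P_f=\max(1,\alpha)$.

If $L(y)=1$, every driver who wants $j_y$ has label 0, and bids at most 8 by (9). So $\alpha\le8$ and $P_f<9$. By Lemma 5, $w$ has label 1.

If $L(y)=0$, every $d_k$, and every $j_{y'}$ that the hidden buyer wants, has a driver with label 1. These items have $P\ge250>21\alpha$, so she buys none of them. She must buy her fallback, so $P_f=\alpha=10$, and $w$ has label 0.

Locating $K$-parity therefore solves the circuit.

*Each round reveals little.* Fix any posted scheme, and call a driver *on* if her tilt exceeds 10. By Lemma 4, a driver who is on bids more than 10 on her outputs, and any other driver bids at most 20. For each oracle gate there are two cases.

1. For some $k$, neither the driver of $u_k$ nor that of $\bar u_k$ is on. Item $d_k$ then forces $21\alpha\le20$, so $\alpha<P_{j_y}$ for every $y$. We make no query.
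2. For every $k$, at least one of the two is on. Then at most one item $j_y$ has no driver who is on. If it exists, we query $L(y)$. Every other $j_{y'}$ has $P_{j_{y'}}>10\ge\alpha$.

These bounds hold whichever items $j_y$ the hidden buyers want. Form a reduced market in which each hidden buyer has value zero for all her unqueried items $j_y$. This market depends only on the scheme and the answers. Choose one of its equilibria, which exists by Lemma 1.

Restoring the true values preserves (E1), because the restored bids are strictly below the prices. It preserves (E2) and (E3), because the hidden buyers hold none of those items. So we have an equilibrium of the true market, obtained with at most $|V|$ queries.

A designer who locates $K$-parity in $R$ rounds thus solves the circuit with at most $R|V|$ queries. Hence $R\ge2^{\Omega(|V|^{1/3})}/|V|=2^{\Omega(n^{1/3})}$. ∎
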